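# THE PRICE OF DOMINANCE IN EMPIRICAL BAYES ESTIMATION OF INVERSE VARIANCES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of inverse variances $\theta_1,\ldots,\theta_N$ from independent data $z_i\sim\chi^2_k/\theta_i$, under squared error loss. Stein-type estimators improve on the usual multiples of $1/z_i$ at every parameter vector. Empirical Bayes estimators approach the Bayes risk of an unknown prior. We show that one estimator can do both, and find what the first guarantee costs in regret.

Every estimator that dominates the best multiple of $1/z_i$ has regret at least $(C(G)-o(1))N^{1-k/4}$ at each prior $G$ with enough moments. We identify $C(G)$, and show that any estimator can be made dominant at no more than this cost. Without the constraint, the minimax regret over priors on a compact interval has order $(\log N)^2/N$. Dominance is therefore asymptotically free when $k\ge8$, and sets the rate when $k=5,6,7$. Dominating the UMVU estimator is asymptotically free for every $k\geq 5$ except $k=7$.

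*Key words and phrases:* Dominance, empirical Bayes, gamma distribution, minimax regret, restricted Bayes problem.

## 1. Introduction

Let $z_1,\ldots,z_N$ be independent, with $\theta_iz_i\sim\chi^2_k$, and suppose the $\theta_i$ are to be estimated under squared error loss. We take $k\ge5$, since otherwise every nonzero multiple of $1/z_i$ has infinite risk.

Muralidharan (2012) compared two ways of improving on the UMVU estimator $(k-2)/z_i$. An estimator of Berger (1980) has smaller risk at every parameter vector, but it gained little in his simulations. Nonparametric empirical Bayes (EB) estimators gained much more, but their guarantee only holds on average over a prior. The comparison raises a question: how small can the regret be if an estimator must also dominate the standard one?

We answer this question to first order. Suppose the risk must never exceed $\gamma\sum\theta_i^2$, where $2/(k-2)\le\gamma<1$. Then the unavoidable regret at a prior $G$ is

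$$\Pi_N(G)=\kappa\,E_G(\theta^{k/2})\,\big[N\{\gamma E_G(\theta^2)-\mathcal R(G)\}\big]^{1-k/4},\tag{1.1}$$

where $\mathcal R(G)$ is the Bayes risk and $\kappa=\kappa(k,\gamma)>0$ is the value of a one-dimensional variational problem. The lower bound holds even when $G$ is known. Conversely, we modify an arbitrary estimator so that it meets the constraint exactly, adding $(1+o(1))\Pi_N(G)$ to its regret. We also find the order of the unconstrained minimax regret, which tells us when (1.1) matters. Table 1 summarizes the rates.

Table 1. Order of the minimax regret over priors on $[a,b]\subset(0,\infty)$.

| Estimator must dominate | $k=5$ | $k=6$ | $k=7$ | $k\ge8$ |
|---|---|---|---|---|
| nothing | $(\log N)^2/N$ | $(\log N)^2/N$ | $(\log N)^2/N$ | $(\log N)^2/N$ |
| the UMVU estimator $(k-2)/z$ | $(\log N)^2/N$ | $(\log N)^2/N$ | $N^{-3/4}$ | $(\log N)^2/N$ |
| the best multiple $(k-4)/z$ | $N^{-1/4}$ | $N^{-1/2}$ | $N^{-3/4}$ | $(\log N)^2/N$ |

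Dominating estimators for gamma parameters were developed by Berger (1980) and Das Gupta (1986). The closest earlier formulation we know is that of Das Gupta and Berger (1986), who studied Bayes estimation of gamma scales subject to uniform domination. Minimizing Bayes risk under a frequentist constraint goes back to Hodges and Lehmann (1952). For the normal case see Efron and Morris (1971), Bickel (1983), and Koenker and Gu (2026). We know of no earlier rate for nonparametric regret under dominance in the gamma family.

Without the constraint, Singh (1979) and Li, Gupta, and Liese (2005) obtained nearly parametric rates in continuous exponential families, and the latter proved a lower bound of order $1/N$. Sharp orders are known for the Poisson and normal families (Polyanskiy and Wu (2021); Chen and Wu (2026)). For the chi-squared problem, Corollary 2 of Muralidharan (2012) gives at best $N^{-1/5}$.

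## 2. Proposed Method and Regret Bounds

### 2.1. Setup, regret and the price

Put $\alpha=k/2$ and $x_i=z_i/2$. Then $x_i$ has density $\theta_i^\alpha x^{\alpha-1}e^{-\theta_ix}/\Gamma(\alpha)$, and $\xi=\theta x$ has the $Gamma(\alpha,1)$ distribution. The rule $c/x$ has risk

$$\theta^2\Big\{1-\frac{2c}{\alpha-1}+\frac{c^2}{(\alpha-1)(\alpha-2)}\Big\}.$$

The UMVU rule has $c=\alpha-1$ and risk $\gamma_U\theta^2$, with $\gamma_U=2/(k-4)$. It is not the best multiple of $1/x$. The best is $t_*(x)=(\alpha-2)/x$, whose risk is $\gamma_*\theta^2$, with $\gamma_*=2/(k-2)$.

Fix $\gamma\ge\gamma_*$. We call an estimator $\delta=\delta(x_1,\ldots,x_N)$ *$\gamma$-safe* if

$$R(\delta,\boldsymbol\theta)=\sum_iE_{\boldsymbol\theta}(\delta_i-\theta_i)^2\le\gamma|\boldsymbol\theta|^2\qquad\text{for all }\boldsymbol\theta\in(0,\infty)^N.\tag{2.1}$$

Now let the $\theta_i$ be iid from $G$. Write $f_G$ and $F_G$ for the marginal density and cdf, $t_G(x)=E_G(\theta|x)$, and $\mu_p(G)=E_G\theta^p$. The regret is

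$$\Delta_N(\delta,G)=\frac1N\sum_iE_G(\delta_i-\theta_i)^2-\mathcal R(G)=\frac1N\sum_iE_G\{\delta_i-t_G(x_i)\}^2.$$

We always assume $\mu_{\alpha+1}(G)<\infty$. The Bayes rule $t_G=-\{\log(f_G/x^{\alpha-1})\}'$ decreases from $\bar t(G)=\mu_{\alpha+1}/\mu_\alpha$, so

$$e^{-\bar t(G)x}\le\frac{\Gamma(\alpha)f_G(x)}{\mu_\alpha(G)\,x^{\alpha-1}}\le1.\tag{2.2}$$

The *gain* available at $G$ is

$$g(G)=\gamma\mu_2(G)-\mathcal R(G)=(\gamma-\gamma_*)\mu_2(G)+g_*(G),\qquad g_*(G)=E_G(t_*-t_G)^2>0.$$

Say that a one-dimensional rule $h$ has *budget* $B$ if $E_\theta(h(x)-\theta)^2\le\gamma\theta^2+B$ for all $\theta>0$. Define

$$J(h)=\frac1{\Gamma(\alpha)}\int_0^\infty h(x)^2x^{\alpha-1}dx,\qquad\kappa=\inf\{J(h):h\text{ has budget }1\}.$$

This is a restricted Bayes problem of Hodges–Lehmann type, and it does not involve $G$. In this notation, (1.1) reads $\Pi_N(G)=\kappa\mu_\alpha(G)\{Ng(G)\}^{1-\alpha/2}$.

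**Lemma 1.** *If $\gamma\ge1$, then $\kappa=0$. If $\gamma_*\le\gamma<1$, then*

$$0<\sup_{\theta>0}\,(2/\theta)^\alpha\big(\theta-\sqrt{\gamma\theta^2+1}\big)_+^2\le\kappa\le\frac{(\alpha-2)\{\alpha(\alpha+1)\}^{\alpha/2-1}}{\Gamma(\alpha)},$$

*and the infimum is unchanged if $h$ must be nonnegative with bounded support.*

### 2.2. The proposed estimator

Call a class $\mathcal G$ of priors *regular* if it is weakly compact among the probability measures on $(0,\infty)$ and $\sup_{\mathcal G}\mu_{\alpha+1}<\infty$. The priors on $[a,b]\subset(0,\infty)$ form a regular class, as does a single prior. We start from such a class and an arbitrary estimator $\tilde\theta$.

First we clip $\tilde\theta$. Let $\hat F$ be the empirical cdf, $\hat F_{-i}$ the empirical cdf without $x_i$, and $\|\cdot\|$ the supremum norm. With $\eta=N^{-1/3}$, put

$$\mathcal C=\{G\in\mathcal G:\|F_G-\hat F\|\le5\eta\},\qquad\mathcal C_i=\{G\in\mathcal G:\|F_G-\hat F_{-i}\|\le2\eta\}.$$

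Since $\|\hat F-\hat F_{-i}\|\le1/N\le\eta$, we have $\mathcal C_i\subset\mathcal C$. If $\mathcal C\ne\emptyset$, let $\bar\theta_i$ be the point of $[\min_{\mathcal C}t_G(x_i),\max_{\mathcal C}t_G(x_i)]$ nearest to $\tilde\theta_i$. These are the $F$-localization intervals of Ignatiadis and Wager (2022). For $\gamma\ge1$, set $\delta_i^*=\bar\theta_i$ if $\mathcal C\neq\emptyset$, and $\delta_i^*=0$ otherwise.

For $\gamma<1$, small observations need separate treatment. Fix $\epsilon\in(0,1)$ and a rule $h\ge0$ that has budget 1, vanishes beyond some $c_0$, and has $J(h)\le(1+\epsilon)\kappa$. Write $h_B(x)=\sqrt B\,h(\sqrt Bx)$. With $s=N^{-1/10}$ and $\tau=N^{0.97}$, define

$$T_i=\sum_{j\ne i}x_j^{-2}1\{x_j\le s\},\qquad A_i=\{\mathcal C_i\ne\emptyset,\ T_i\le\tau\},\qquad B_i=(1-\epsilon)N\min_{\mathcal C_i}g.$$

None of these depends on $x_i$. For large $N$ we have $c_0/\sqrt{B_i}<s$ on $A_i$, and we set

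$$\delta_i^*=\begin{cases}h_{B_i}(x_i)&\text{if $A_i$ holds and }x_i\le c_0/\sqrt{B_i},\\ \bar\theta_i&\text{if $A_i$ holds and }c_0/\sqrt{B_i}<x_i\le s,\\ \bar\theta_i&\text{if }\mathcal C\ne\emptyset\text{ and }x_i>s,\\ t_*(x_i)&\text{otherwise.}\end{cases}\tag{2.3}$$

The bulk of the coordinates earns a gain of about $Ng(G)$, and (2.3) lets one very large $\theta_i$ spend nearly all of it. The test $T_i\le\tau$ keeps two coordinates from spending it at once.

These tests err with small probability. To absorb the errors, we mix in an average of Berger-type estimators on pairs of coordinates. For a fixed $q>0$, our estimator is

$$\delta=(1-N^{-q})\delta^*+N^{-q}\delta^P,\qquad\delta_i^P=t_*(x_i)+\frac4{N(N-1)}\sum_{j\ne i}\frac{x_i}{x_i^2+x_j^2}.\tag{2.4}$$

We use $\delta^P$ alone for small $N$, and let $\epsilon\to0$ slowly as $N\to\infty$.

### 2.3. Bounding the regret

**Theorem 1.** *Let $\mathcal G$ be regular, $\gamma\ge\gamma_*$ and $q>0$. For any $\tilde\theta$, the resulting estimator $\delta$ satisfies (2.1) with strict inequality for every $N\ge2$, and*

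$$\Delta_N(\delta,G)\le\Delta_N(\tilde\theta,G)+(1+o(1))\,\Pi_N(G)+O(N^{-q}),$$

*uniformly in $G\in\mathcal G$ and $\tilde\theta$.*

The class $\mathcal G$ restricts only the regret bound. Dominance holds at every vector in $(0,\infty)^N$. When $\gamma\ge1$ we have $\Pi_N=0$, so the cost can be made smaller than any given power of $1/N$.

### 2.4. A matching lower bound

**Theorem 2.** *Let $\gamma_*\le\gamma<1$ and $\mu_{\alpha+1}(G)<\infty$. Then*

$$\inf_{\delta\ \gamma\text{-safe}}\Delta_N(\delta,G)\ge(1-o(1))\,\Pi_N(G).$$

*The bound is uniform over regular classes.*

Theorem 1 with $\mathcal G=\{G\}$, $\tilde\theta_i=t_G(x_i)$ and $q=\alpha$ gives the reverse inequality. So for every $k\ge5$, the best Bayes risk attainable under (2.1) with a known prior is $\mathcal R(G)+(1+o(1))\Pi_N(G)$.

## 3. Application: Unknown Priors

### 3.1. Regret without the constraint

To see when the price matters, we compare it with the cost of learning $G$.

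**Theorem 3.** *Let $0<a<b<\infty$.*

(i) *There is an estimator with values in $[0,b]^N$ whose regret is at most $C_kb^2(\log N)^2/N$ for every prior on $(0,b]$ and every $N\ge2$.*

(ii) *For large $N$, every estimator has regret at least $c(\log N)^2/N$ at some prior on $[a,b]$, where $c=c(k,a,b)>0$.*

### 3.2. Regret under dominance

Let $r_N$ be the minimax regret over priors on $[a,b]$, and let $r_N(\gamma)$ be the same quantity for $\gamma$-safe estimators.

**Corollary 1.** *Let $\gamma\geq\gamma_*$. If $k\ge8$ or $\gamma\ge1$, then $r_N(\gamma)/r_N\to1$. Otherwise*

$$N^{k/4-1}r_N(\gamma)\to\kappa\max_G\mu_\alpha(G)g(G)^{1-k/4}\in(0,\infty),$$

*where the maximum is over priors on $[a,b]$.*

This gives Table 1, since $\gamma_*<1$ always and $\gamma_U<1$ exactly when $k\ge7$. The case $k=7$ is isolated for a simple reason. With fewer degrees of freedom, the UMVU estimator is no better than the estimate zero. With more, tiny observations are too rare to affect the minimax regret.

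When the price sets the rate, one estimator is optimal at each prior separately.

**Corollary 2.** *Let $k\in\{5,6,7\}$ and $\gamma_*\le\gamma<1$. There is a single sequence of $\gamma$-safe estimators such that $\Delta_N(\delta,G)/\Pi_N(G)\to1$ for every $G$ with $E_G(\theta^{18}+|\log\theta|)<\infty$.*

By Theorem 2, knowing $G$ would not improve this regret to first order.

### 3.3. Aside: Berger's estimator and tempering

The version of Berger's estimator used by Muralidharan (2012) is $(k-2)/z_i+c_1z_i/(c_2+\sum z_j^2)$, with $c_1,c_2\ge0$. Its risk is at least $\gamma_*|\boldsymbol\theta|^2$ for all $c_1,c_2$ (Section A.2). So with $\gamma=\gamma_*$, our estimator dominates this whole family.

Following Zhang (1997), Muralidharan tempers the EB rule toward the UMVU rule where the marginal density is below $\rho$. His regret bound contains the term $T^2=\int(1-f_G/\rho)_+^2(f_G'/f_G)^2f_G$. For a prior on $[a,b]$, the right tail contributes $O(\rho)$ to this integral. Near zero, $f_G\asymp x^{\alpha-1}$ and $f_G'/f_G\asymp1/x$, so $T^2\asymp\rho^{(k-4)/(k-2)}$. The choice $\rho=N^{-(k-2)/4}$ tempers on the scale $x\asymp N^{-1/2}$ used in (2.3), and gives $T^2\asymp N^{1-k/4}$. Theorem 2 shows that every safe estimator with $\gamma<1$ pays a term of this size, whatever its form.

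## 4. Conclusion

Dominance and asymptotic Bayes optimality are compatible in the chi-squared problem. The cost is (1.1), and it comes from guarding against a single inverse variance of order $\sqrt N$.

Some questions are left open. We have bounds for $\kappa$ but no closed form, and Theorem 3 gives an order but no constant. Our tuning parameters were chosen for the proofs, and we make no claim about the regret at practical sample sizes. It would also be useful to find the price under the weighted losses of Berger (1980).

## Appendix: Proofs

Below, $c$ and $C$ are positive constants that may change between occurrences.

### A.1. Proof of Lemma 1

A change of variables shows that passing from $h$ to $h_B$ multiplies the budget by $B$ and multiplies $J$ by $B^{1-\alpha/2}$. Hence

$$J(h)\ge\kappa B^{1-\alpha/2}\quad\text{whenever $h$ has budget }B.\tag{A.1}$$

Setting a rule to zero on $(u,\infty)$ raises its risk by at most

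$$\theta^2P_\theta(x>u)\le\alpha(\alpha+1)/u^2.\tag{A.2}$$

Truncating $t_*$ at $u=\sqrt{\alpha(\alpha+1)}$ gives the upper bound on $\kappa$. If $h$ has budget 1, the Cauchy–Schwarz inequality gives

$$\theta-\sqrt{\gamma\theta^2+1}\le E_\theta h\le(\theta/2)^{\alpha/2}J(h)^{1/2},$$

which is the lower bound. For the last claim, take the positive part of a nearly optimal rule, truncate it at a large $u$, and rescale. If $\gamma\ge1$, take $h=0$.

### A.2. Two risk calculations

Integration by parts gives $E_\theta(\theta v)=E_\theta\{v'+(\alpha-1)v/x\}$ for bounded smooth $v$ with bounded derivative (Berger (1980)). So adding a vector field $v$ to the estimator $(t_*(x_i))_i$ changes the risk by

$$E\sum_i(v_i^2-2\partial_iv_i-2v_i/x_i).$$

For the UMVU estimator, the same formula holds without the last term.

Take $v=2(x_i,x_j)/(x_i^2+x_j^2)$ on coordinates $i,j$, and zero elsewhere. The change is $-4E(x_i^2+x_j^2)^{-1}$, and $\delta^P$ is the average of these estimators over pairs. From now on, label the coordinates so that $\theta_1\ge\theta_2\ge\cdots$. Convexity of the loss and Jensen's inequality for the pair $(1,2)$ give

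$$R(\delta^P,\boldsymbol\theta)\le\gamma_*|\boldsymbol\theta|^2-\frac{4\theta_2^2}{\alpha(\alpha+1)N^2}.\tag{A.3}$$

The estimator in Section 3.3 adds $v=\lambda x$ to the UMVU estimator, where $\lambda\ge0$ is a nonincreasing function of $|x|$. Then

$$|v|^2-2\operatorname{div}v\ge\lambda^2|x|^2-2N\lambda\ge-N^2/|x|^2\ge-\sum x_i^{-2}.$$

The last expression has mean $-(\gamma_U-\gamma_*)|\boldsymbol\theta|^2$, which proves the claim made there.

### A.3. Proof of Theorem 1: dominance

On a regular class, $\mu_1,\mu_2,\mu_\alpha$ and each $t_G(x)$ are continuous in $G$, and $\bar t=\sup_{\mathcal G}\bar t(G)<\infty$. By Scheffé's lemma, $f_G$ is continuous in $L^1$. Thus $\mathcal R=\mu_2-\int t_G^2f_G$ is continuous, and $g$ and $g_*$ are continuous and bounded away from zero. Also $0\le\bar\theta_i\le\bar t$, and $cN\le B_i\le CN$ on $A_i$. The cdf $F_G$ determines $G$, by uniqueness of Laplace transforms.

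Fix $\epsilon$. Call a quantity *negligible* if it is $O(N^{-p})$ for every $p$, uniformly in $\boldsymbol\theta$, $i$ and $\tilde\theta$. Put $X=R(\delta^*,\boldsymbol\theta)-\gamma|\boldsymbol\theta|^2$. We show that

$$X\le\nu_N\theta_2^2\quad\text{for a negligible }\nu_N\geq 0.\tag{A.4}$$

By convexity and (A.3), the estimator (2.4) then has risk at most $\gamma|\boldsymbol\theta|^2+\theta_2^2(\nu_N-cN^{-q-2})$. This proves strict dominance for all $N$ beyond some $N_0$. For smaller $N$ we use $\delta^P$.

**Step 1: localization.** Let $H$ be the empirical distribution of the $\theta_i$, so that $E\hat F=F_H$. Put

$$\Omega=\{\|\hat F-F_H\|\le\eta\},\qquad\mathcal N=\{G\in\mathcal G:\|F_G-F_H\|\le6\eta\}.$$

Hoeffding's inequality at the $j/N$ quantiles of $F_H$ shows that $P(\Omega^c)$ is negligible. On $\Omega$ we have $\mathcal C\subset\mathcal N$.

Consider any sequence of vectors $\boldsymbol\theta$ with $N\to\infty$ and $\mathcal N\ne\emptyset$. Along a subsequence, a member of $\mathcal N$ converges to some $G_\infty\in\mathcal G$, and so $\|F_H-F_{G_\infty}\|\to0$. Since $\log\theta=\log\xi-\log x$, the measures $H$ are tight on $(0,\infty)$. Identifiability gives $H\to G_\infty$ weakly. For the same reason, every selection from $\mathcal N$ converges to $G_\infty$. Thus

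$$\max_{\mathcal N}|t_G(x)-t_{G_\infty}(x)|\to0\ \text{ for each }x,\qquad\max_{\mathcal N}|g(G)-g(G_\infty)|\to0,\tag{A.5}$$

and likewise for $g_*$ and $\mu_2$.

In Steps 2–4 we assume $\gamma<1$. Let $\ell_i=(\delta_i^*-\theta_i)^2-(t_*(x_i)-\theta_i)^2$, and put $W=\sum_i\ell_i1\{x_i>s\}$ and $V_i=\ell_i1\{x_i\le s\}$. Then

$$X=EW+\sum_iEV_i-(\gamma-\gamma_*)|\boldsymbol\theta|^2.\tag{A.6}$$

Note that $W=0$ if $\mathcal C=\emptyset$, and $V_i=0$ off $A_i$.

**Step 2: the gain from the bulk.** If $\mathcal N\ne\emptyset$, define

$$\phi(x,u)=1\{x>s\}\Big[\max_{G\in\mathcal N}(t_G(x)-u)^2-(t_*(x)-u)^2\Big],\qquad\psi(u)=E_u\phi(x,u).$$

On $\Omega\cap\{\mathcal C\ne\emptyset\}$ we have $W\le\sum\phi(x_i,\theta_i)$. Also,

$$|\phi(x,u)|\le C1\{x>s\}(1+u^2+x^{-2})\le Cs^{-2}\{1+(ux)^2\}.\tag{A.7}$$

Hence $|\psi(u)|\le C\min(1+u^2,s^{-2})$. The summands of $W$ obey the same bound (A.7), so $(EW^2)^{1/2}\le CN^{6/5}$ for every $\boldsymbol\theta$.

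Along the subsequence of Step 1, (A.5) and dominated convergence give $\psi(u)\to E_u(t_{G_\infty}-u)^2-\gamma_*u^2$, uniformly on compact subsets of $(0,\infty)$. By (2.2),

$$H(u,\infty)\,P(\xi\le1)\le F_H(1/u)\le Cu^{-\alpha}+6\eta.$$

Integrating this tail bound gives $\int_{u>M}|\psi|\,dH\le C(M^{2-\alpha}+\eta s^{-2})$ for $1\le M\le1/s$. Since $\eta s^{-2}\to0$, it follows that $\int\psi\,dH\to-g_*(G_\infty)$. In addition, $N^{-1}\sum_{i\ge2}\theta_i^2\ge\int\min(u,M)^2dH-M^2/N$ for every $M$.

The original sequence was arbitrary. So, uniformly in $\boldsymbol\theta$ and $G\in\mathcal N$,

$$\sum_i\psi(\theta_i)=-Ng_*(G)+o(N),\qquad\sum_{i\ge2}\theta_i^2\ge N\mu_2(G)-o(N).\tag{A.8}$$

By (A.7) and the Marcinkiewicz–Zygmund inequality, $\sum\{\phi(x_i,\theta_i)-\psi(\theta_i)\}$ has $L^p$ norm at most $C_pN^{0.7}$ for each $p\geq 2$. It therefore exceeds $N^{0.8}$ with negligible probability. Using the bound on $EW^2$ on the exceptional events, we get

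$$EW\le-N\{g_*(G)-o(1)\}\,P(\Omega,\ \mathcal C\ne\emptyset)+\text{negligible},\qquad G\in\mathcal N.\tag{A.9}$$

If $\mathcal N=\emptyset$, then $W=0$ on $\Omega$. So $EW$ is always at most a negligible quantity.

**Step 3: the cost of a small observation.** On $A_i\cap\{x_i\le s\}$,

$$(\delta_i^*-\theta_i)^2\le(h_{B_i}(x_i)-\theta_i)^2+\bar t^{\,2}.$$

The rule $h_{B_i}$ has budget $B_i$, and $E_\theta[(t_*-\theta)^2;x>s]\le s^{-2}E(\alpha-2-\xi)^2$. Conditioning on the other observations gives

$$E(V_i|x_{-i})\le1_{A_i}\{(\gamma-\gamma_*)\theta_i^2+B_i+Cs^{-2}\}.\tag{A.10}$$

We need a second bound when $\theta_i^2\le N$. Since $\alpha\ge5/2$, we have $N^{1-\alpha/2}\le s^\alpha$. So on $A_i$,

$$E(h_{B_i}(x_i)^2|x_{-i})\le\theta_i^\alpha J(h_{B_i})\le C\theta_i^\alpha N^{1-\alpha/2}\le C\min\{(\theta_is)^\alpha,\theta_i^2\}.$$

Put $\pi_i=P(x_i\le s)$, which is at least $c\min(1,\theta_is)^\alpha$. Then

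$$EV_i\le C(1+\theta_i^2)\pi_i\qquad\text{if }\theta_i^2\le N.\tag{A.11}$$

**Step 4: at most one coordinate spends the gain.** Consider three conditions on $\boldsymbol\theta$:

- (a) $\|F_G-F_H\|\le4\eta$ for some $G\in\mathcal G$;
- (b) $\theta_2^2\le N^{0.98}$;
- (c) $\sum_{i\ge2}\theta_i^2\pi_i\le N^{0.99}$.

Suppose all three hold, with $G$ as in (a). On $\Omega$ we have $G\in\mathcal C$, so (A.9) gives $EW\le-Ng_*(G)+o(N)$. On $\Omega$ we also have $\mathcal C_1\subset\mathcal N$, so (A.5) and (A.10) give

$$EV_1\le(\gamma-\gamma_*)\theta_1^2+(1-\epsilon)Ng(G)+o(N).$$

Since $\sum\pi_i=NF_H(s)\le CN(s^\alpha+\eta)$, (A.11) gives $\sum_{i\ge2}EV_i\le o(N)$. By (A.6) and (A.8), $X\le-\epsilon Ng(G)+o(N)$, which is negative for large $N$.

If a condition fails, every $P(A_i)$ is negligible, as follows.

- If (a) fails, then $A_i\subset\Omega^c$.
- If (b) fails, choose $j\in\{1,2\}$ different from $i$. The event $A_i$ forces $x_j\ge\tau^{-1/2}$, and hence $\theta_jx_j\ge N^{0.005}$. This has negligible probability.
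- If (b) holds and (c) fails, then $T_i\ge\sum_{j\ge2,\,j\ne i}\theta_j^21\{x_j\le\min(s,1/\theta_j)\}$. The summands are independent and lie in $[0,N^{0.98}]$. Their means total at least $P(\xi\le1)N^{0.99}-N^{0.98}$. Chernoff's bound gives $P(T_i\le\tau)\le\exp(-cN^{0.01})$.

In each case, (A.6), (A.10) and Step 2 show that $X$ is at most a negligible quantity.

**Step 5: the case $\gamma\ge1$.** Here $X\le EW'$, where

$$W'=\sum_i(\delta_i^{*2}-2\delta_i^*\theta_i)\le N\bar t^{\,2}\,1\{\mathcal C\ne\emptyset\}.$$

On $\Omega\cap\{\mathcal C\ne\emptyset\}$, for any $M$,

$$W'\le\sum_i\max_{G\in\mathcal N}\{t_G(x_i)^2-2t_G(x_i)\min(\theta_i,M)\}.$$

The summands are independent and bounded. Along the subsequence of Step 1, the average of their means has a limit of at most $-\mu_1(G_\infty)^2+2\bar t\mu_2(G_\infty)/M$. For a large fixed $M$, this is below a negative constant throughout $\mathcal G$. By Hoeffding's inequality $P(W'>0)$ is negligible, so $X$ is again at most a negligible quantity.

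**Step 6: small $\theta_2$.** Steps 4 and 5 prove (A.4) when $\theta_2\ge1/N$. For the remaining vectors, note that (A.10) and the bounds on $W$ and $W'$ give $X\le CN^2P(\mathcal C\ne\emptyset)^{1/2}$.

Choose $K$ with $F_G(K)\ge3/4$ on $\mathcal G$. For large $N$, the event $\mathcal C\ne\emptyset$ forces at least $N/2$ of $x_2,\ldots,x_N$ to be at most $K$. Each is at most $K$ with probability at most $(K\theta_2)^\alpha$. So if $\theta_2<1/N$,

$$P(\mathcal C\ne\emptyset)\le2^N(K\theta_2)^4(K/N)^{\alpha N/2-4}.$$

This proves (A.4).

### A.4. Proof of Theorem 1: regret

Now let the $\theta_i$ be iid from $G\in\mathcal G$. The event $\Omega'=\{\|\hat F-F_G\|\le\eta\}$ fails with negligible probability, uniformly in $G$. On $\Omega'$ we have $G\in\mathcal C_i\subset\mathcal C$, so

$$|\bar\theta_i-t_G(x_i)|\le|\tilde\theta_i-t_G(x_i)|.$$

Off $\Omega'$, the values $\bar\theta_i$ and $0$ are within $\bar t$ of $t_G(x_i)$. Thus the branches that use these values contribute at most $\Delta_N(\tilde\theta,G)$ plus a negligible term to the regret of $\delta^*$. This accounts for everything when $\gamma\ge1$. For $\gamma<1$, two branches of (2.3) remain.

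In the first branch, $(h_{B_i}-t_G)^2\le h_{B_i}^2+\bar t^{\,2}$. By (2.2), its contribution given $x_{-i}$ is at most

$$1_{A_i}\{\mu_\alpha(G)J(h)B_i^{1-\alpha/2}+CN^{-\alpha/2}\}.$$

On $\Omega'$, every $G'\in\mathcal C_i$ has $\|F_{G'}-F_G\|\le4\eta$. Compactness and identifiability give $B_i=(1-\epsilon)Ng(G)+o(N)$ there, uniformly in $G$. So this branch contributes at most $\{(1+\epsilon)(1-\epsilon)^{1-\alpha/2}+o(1)\}\Pi_N(G)$.

The last branch is used only if $\Omega'$ fails, or if $T_i>\tau$ and $x_i\le s$. The first possibility contributes a negligible term by Hölder's inequality, since $E_Gx^{-9/4}$ is bounded on $\mathcal G$.

For the second, (2.2) gives $ET_i\le CNs^{\alpha-2}\le CN^{0.95}$. Truncate the summands of $T_i$ at $\tau/p$ and apply Chernoff's bound. For a large fixed $p$,

$$P(T_i>\tau)\le NP(x^{-2}>\tau/p)+(e\,ET_i/\tau)^p\le CN^{1-0.485\alpha}.$$

The variable $T_i$ is independent of $x_i$, and $E_G[(t_*-t_G)^2;x\le s]\le Cs^{\alpha-2}$. The contribution is therefore $O(N^{1.2-0.585\alpha})$. This is $o(N^{1-\alpha/2})$ because $\alpha\ge5/2$.

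Finally, $0\le\delta_i^P\le\alpha/x_i$, so $\delta^P$ has bounded regret. By convexity, $\Delta_N(\delta,G)\le\Delta_N(\delta^*,G)+CN^{-q}$. For fixed $\epsilon$, neither $N_0$ nor the error terms depend on $G$ or $\tilde\theta$. Letting $\epsilon\to0$ slowly enough completes the proof.

### A.5. Proof of Theorem 2

Let $\delta$ be $\gamma$-safe. Fix $i$ and $\theta_i=\theta$, and average (2.1) over iid draws of the other parameters from $G$. Each coordinate $j\ne i$ has average risk at least $\mathcal R(G)$, since the remaining observations are independent of $(\theta_j,x_j)$. Hence

$$E(\delta_i-\theta)^2\le\gamma\theta^2+(N-1)g(G)\qquad\text{for all }\theta>0.$$

Let $h(x_i)$ be the average of $\delta_i$ over the other observations, drawn iid from $f_G$. By Jensen's inequality, $h$ has budget $B=Ng(G)$, and

$$E_G\{\delta_i-t_G(x_i)\}^2\ge\int(h-t_G)^2f_G.$$

Fix $M$ and put $u=M/\sqrt B$. By (A.1) and (A.2),

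$$J(h1_{(0,u]})\ge\kappa B^{1-\alpha/2}\{1+\alpha(\alpha+1)/M^2\}^{1-\alpha/2}.$$

On the other hand, $J(t_G1_{(0,u]})\le\bar t(G)^2M^\alpha B^{-\alpha/2}$, which is smaller by a factor of order $N$. By (2.2) and the triangle inequality,

$$\int(h-t_G)^2f_G\ge\mu_\alpha(G)e^{-\bar t(G)u}\big\{J(h1_{(0,u]})^{1/2}-J(t_G1_{(0,u]})^{1/2}\big\}_+^2.$$

The resulting bound does not depend on $i$ or $\delta$. Divide by $\Pi_N(G)$, let $N\to\infty$, and then let $M\to\infty$. The limits are uniform on a regular class, where $\bar t(G)$ and $1/g(G)$ are bounded.

### A.6. Proof of Theorem 3(i)

By scaling, take $b=1$. We may assume $N$ is large. Put $L=\log N$ and $D=9(2k+3)$. Constants in this proof depend only on $k$. We estimate $t_G$ from $N-1$ observations and apply the estimate to the remaining one.

Let $Y=\sqrt{2x}\,U$, with $U$ independent and uniform on the unit sphere of $\mathbb R^k$. Then $Y|\theta\sim\mathcal N(0,I/\theta)$. Let $p$ be the marginal density of $Y$, and write $p(r)=p(re_1)$. The Bayes rule at $x=r^2/2$ is

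$$t(r)=-\frac{p'(r)}{rp(r)}.$$

**The kernel.** For $0<r\le N$, put

$$\beta=\min(1,DL/r^2),\qquad m=\lceil DL\rceil,\qquad\Lambda=2\beta r(1+\log m)+\sqrt{D\beta L}.$$

Then $\beta r\le\Lambda\le C\sqrt L\log L$, and $\Lambda\le C\sqrt L$ when $r\le1$. We damp the kernel with a product of the kind used by Ingham (1934),

$$S(v)=\prod_{j=1}^m\frac{\sin(\beta rv/j)}{\beta rv/j}.$$

This is the characteristic function of a variable bounded by $\Lambda/2$, so $|S|\le1$ and $|S'|\le\Lambda/2$. With $l=\min(\lfloor\beta r|v|\rfloor,m)$, the first $l$ factors give $|S(v)|\le l!/l^l\le Ce^{-l/2}$. Hence

$$S(v)^2\le C(e^{-\beta r|v|}+N^{-D}).\tag{A.12}$$

Fix a function $\Phi$ on $\mathbb R^k$ whose Fourier transform is smooth, even, compactly supported, $[0,1]$-valued, and equal to 1 on the ball of radius 2. Put $Q(u)=\Lambda^k\Phi(\Lambda u)S(u_1)^2$. Its Fourier transform is an average of shifts, of length at most $\Lambda$, of the transform of $\Lambda^k\Phi(\Lambda\cdot)$. It is therefore $[0,1]$-valued and equals 1 on the ball of radius $\Lambda$. For $j=0,1$,

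$$|\partial_1^jQ(u)|\le C\Lambda^{k+j}\omega(u)|S(u_1)|,\qquad\omega(u)=(1+\Lambda|u|)^{-2k}.$$

Let $\hat p_j(r)$ be the sample average of $E\{\partial_1^jQ(re_1-Y)\,|\,x\}$, where the expectation is over $U$.

**Its error.** We claim that

$$E\{\hat p_j(r)-p^{(j)}(r)\}^2\le\frac CN\Lambda^{k+2j}(1+\Lambda r)^{1-k}p(r)+CN^{-D/9}.\tag{A.13}$$

Split $p=p_-+p_+$ according to whether $\theta\le\beta$ or $\theta>\beta$.

The part $p_+$ vanishes unless $\beta r^2=DL$. In that case $p_+(r)$ and $|p_+'(r)|$ are at most $N^{1-D/2}$, and $P(Y_1>r/2,\ \theta>\beta)\le N^{-D/8}$. When $Y_1\le r/2$, (A.12) gives $S(r-Y_1)^2\le CN^{-D/2}$. So $p_+$ contributes $O(N^{-D/9})$ to both the squared bias and the second moment.

The Fourier transform of $p_-$ is at most $e^{-|\zeta|^2/(2\beta)}$. Its contribution to the bias is thus at most

$$\int_{|\zeta|>\Lambda}|\zeta|^je^{-|\zeta|^2/(2\beta)}d\zeta\le Ce^{-\Lambda^2/(4\beta)}\le CN^{-D/4}.$$

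For the second moment, we use

$$E\{\omega(re_1-Y)\,|\,x\}\le C(1+\Lambda r)^{1-k}.$$

This is immediate if $\Lambda r\le1$ or $|Y|<r/2$. Otherwise, the fraction of the sphere of radius $|Y|$ within distance $2^l/\Lambda$ of $re_1$ is at most $C\{2^l/(\Lambda r)\}^{k-1}$, and we sum over $l\ge0$ with weights $2^{-2kl}$. By the Cauchy–Schwarz inequality, $p_-$ then contributes at most

$$C\Lambda^{2k+2j}(1+\Lambda r)^{1-k}\int\omega(u)S(u_1)^2p_-(re_1-u)\,du$$

to the second moment. Since $p_-(re_1-u)\le e^{\beta r|u_1|}p(r)$, (A.12) bounds the integral by $C\{\Lambda^{-k}p(r)+N^{-D}\}$. This proves (A.13).

**The regret.** Let $\hat t(r)$ be $-\hat p_1/(r\hat p_0)$, clipped to $[0,\beta]$. Set $\hat t=0$ if $\hat p_0\le0$ or $r>N$. The regret is a constant times $\int E(\hat t-t)^2p(r)r^{k-1}dr$.

The range $r>N$ contributes at most $E(\theta^2|Y|^4)/N^4\le CN^{-4}$. The range where $r\le N$ and $p(r)<N^{-k-2}$ contributes at most $CN^{-2}$.

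On the remaining range we use Jensen's inequality, as Jiang and Zhang (2009) do in the normal case. From $E(e^{\theta r^2/2}\,|\,r)=p(0)/p(r)$ we get $t\le2(k+2)L/r^2$, so $t\le\beta$. Treating $\hat p_0\ge p/2$ and $\hat p_0<p/2$ separately gives

$$|\hat t-t|\le\frac2p\Big(\frac{|\hat p_1-p'|}r+\beta|\hat p_0-p|\Big).$$

By (A.13) and $\beta\le\Lambda/r$, this range contributes at most

$$\frac CN\int_0^N\frac{\Lambda^3}{r^2}\min(1,\Lambda r)^{k-1}dr+CN^{2k+2-D/9}.$$

The last term is $C/N$. The integrand increases with $\Lambda$. So the integral over $r\le1$ is $O(L^2)$, and the integral over $r>1$ is $O(L^{3/2}\log^3L)=O(L^2)$.

### A.7. Proof of Theorem 3(ii)

We perturb a prior using an exponential sum that is sharply peaked at the origin, in the spirit of Newman (1976). Put $d=\lfloor\log N/(8k\log3)\rfloor$ and $\lambda=(b-a)/(kd)$, and define

$$u(x)=\Big(\frac{\sin d\varphi}{d\sin\varphi}\Big)^{2k},\qquad\cos^2\varphi=e^{-\lambda x},\quad0\le\varphi<\pi/2.$$

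The ratio $\sin d\varphi/\sin\varphi$ is a Chebyshev polynomial of degree $d-1$ in $\cos\varphi$. It is even or odd, and by its recurrence the absolute values of its coefficients sum to at most $3^d$. Hence

$$u(x)=\sum_{j=0}^{kd}u_je^{-j\lambda x},\qquad\sum|u_j|\le3^{2kd}\le N^{1/4}.$$

Since $\sin^2\varphi\asymp\min(x/d,1)$, we have $0\le u\le1$ and

$$u(x)\le C(1+dx)^{-k}+Cd^{-2k}.\tag{A.14}$$

Also $d^2\varphi^2\le Cdx$. So there are constants $0<c_3<c_4$ with $u(c_3/d)\ge0.9$ and $u(c_4/d)\le0.25$ for large $N$.

Put $\sigma=(d^\alpha/N)^{1/2}$ and

$$m_0(x)=e^{-ax}\Big(1+\sigma\sum_j|u_j|e^{-j\lambda x}\Big),\qquad m_1(x)=m_0(x)+\sigma e^{-ax}u(x).$$

Both are nonnegative combinations of functions $e^{-\theta x}$ with $\theta\in[a,b]$. After normalization, $x^{\alpha-1}m_0$ and $x^{\alpha-1}m_1$ are therefore the marginals of priors $G_0$ and $G_1$ on $[a,b]$. For large $N$ we have $1\le e^{ax}m_0\le2$, so $m_1/m_0=1+\sigma v$ with $u/2\le v\le u$. By (A.14),

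$$\chi^2(f_{G_1}\|f_{G_0})\le\sigma^2\int v^2f_{G_0}\le C\sigma^2d^{-\alpha}=C/N.$$

The two laws of $N-1$ observations thus have total variation distance bounded away from 1.

On $I=[c_3/d,c_4/d]$, the function $v$ falls by at least $0.2$, and both marginals are at least $cd^{1-\alpha}$. Since $t_{G_0}-t_{G_1}=\{\log(1+\sigma v)\}'$, the Cauchy–Schwarz inequality gives

$$\int_I(t_{G_0}-t_{G_1})^2\min(f_{G_0},f_{G_1})\ge c\sigma^2d^{2-\alpha}=cd^2/N.$$

For each $i$, view $\delta_i(\cdot,x_{-i})$ as an estimate of $t_G$ in $L^2(\min(f_{G_0},f_{G_1}))$. Le Cam's two-point inequality gives $\Delta_N(\delta,G_0)+\Delta_N(\delta,G_1)\ge cd^2/N$.

### A.8. Proofs of the corollaries

For Corollary 1, apply Theorem 1 with $q=1$ to a nearly minimax $\tilde\theta$. Together with Theorem 2, this gives

$$\max\Big\{r_N,\ (1-o(1))\max_G\Pi_N(G)\Big\}\le r_N(\gamma)\le r_N+(1+o(1))\max_G\Pi_N(G)+O(1/N).$$

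By Theorem 3, $r_N\asymp(\log N)^2/N$. This is the larger term if $k\ge8$ or $\gamma\ge1$, and the smaller term otherwise.

For Corollary 2, let $\tilde\theta$ be the estimator of Theorem 3(i) with $b=N^{1/9}$. We truncate the prior, as in Polyanskiy and Wu (2021). Let $G'$ be $G$ conditioned on $\theta\le b$. Then $\mathcal R(G)\ge G(0,b]\,\mathcal R(G')$. So the event that all $\theta_j\le b$ contributes at most $\mathcal R(G)+Cb^2(\log N)^2/N$ to the average risk. Its complement contributes at most

$$2b^2NP_G(\theta>b)+E_G(\theta^2;\theta>b)\le3N\mu_{18}(G)b^{-16}.$$

Thus $\Delta_N(\tilde\theta,G)=O(N^{-7/9}\log^2N)$, which is $o(\Pi_N(G))$ for $k\le7$.

The classes $\mathcal G_m=\{G:E_G(\theta^{18}+|\log\theta|)\le m\}$ are regular and increase with $m$. For each $m$ and all large $N$, Theorem 1 with $q=1$ gives a $\gamma$-safe estimator whose regret on $\mathcal G_m$ is at most $\Delta_N(\tilde\theta,G)+(1+1/m)\Pi_N(G)$. Let $m\to\infty$ slowly enough, and apply Theorem 2.
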